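# The critical temperature for detecting weak network geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weakly geometric networks, the probability of an edge decays so slowly with distance that clustering vanishes. Several statistics are known to reveal the geometry in parts of this regime, but it has remained open when every statistic must fail. We answer this for the hyperbolic random graph with an arbitrary degree distribution of finite mean. Geometry can be detected with vanishing error if and only if the temperature satisfies $T\le\max\{3/2,(1+\sqrt\nu)/2\}$, where $\nu$ is the mean excess degree. Counting short cycles on low-degree vertices attains this threshold. Above it, the model is contiguous to the Chung–Lu model, even when the hidden weights are disclosed. On tori and spheres of any dimension, geometry is detectable at all temperatures exactly when the degrees have infinite variance. The proof combines a sharp entropy inequality for the connection kernel with a contiguity argument for kernels that need not be square integrable.

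## I. Introduction

Many network models place the vertices in a hidden space and favor connections between nearby points. Together with heterogeneous vertex weights, this mechanism underlies the $\mathbb S^1$ model [1], the hyperbolic random graph [2] and the geometric inhomogeneous random graph [3]. A temperature $T$ sets how strongly the edges follow the space. For $T>1$ the geometry is called weak, and a range of biological, social and technological networks has been fitted to this regime [4].

Such a fit is only meaningful if the edges carry evidence of the space. For $T<1$, weighted triangles provide this evidence [5]. For $T>1$, van der Kolk, Serrano and Boguñá [6] found that clustering scales as in a non-geometric model once $T>3/2$ for homogeneous degrees, and once $T>\tau/2$ for power-law degrees with exponent $\tau\in(2,3)$. Michielan and Stegehuis [7] then optimized scaling exponents over degree-restricted subgraph counts. They concluded that for $\tau\in(2,3)$ suitable cliques detect geometry at every temperature, and asked what other types of statistics could achieve. These works analyze particular families of statistics, so they cannot show that geometry is undetectable.

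Most impossibility results for geometric graphs let the dimension grow [8–10]. For fixed dimension and bounded average degree, Eldan, Mikulincer and Pieters [11] gave sufficient conditions for recovering positions, and for the survival or loss of information on trees. The closest exact results concern stochastic block models. There the detection threshold equals the spectral Kesten–Stigum bound for two symmetric blocks [12], but it can be lower for many blocks [13]. A geometric model has a continuum of blocks and a singular kernel, so neither behavior is evident in advance.

This paper makes three contributions. First, we find the exact detection threshold of the hyperbolic model over all tests, including the critical point. Second, we show on every torus and sphere that the phenomenon of [7] is equivalent to infinite degree variance. Third, we identify a statistic that attains the threshold: the numbers of short cycles whose vertices have bounded degree. For $T>3/2$ these counts have the same order in both models, so a comparison of scaling exponents assigns them no power.

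*Organization of the paper.* Section II defines the model and states the results. Section III analyzes cycle counts, and Section IV proves the entropy inequality. Sections V and VI prove that detection is impossible above the threshold. Section VII discusses consequences and open cases.

## II. Model and results

The space is either the $d$-dimensional torus with a distance induced by a norm, or the unit sphere $S^d$ with the chordal distance. Integrals and norms refer to the uniform probability measure. For $T>1$ let

$$f(x,y)=c_T|x-y|^{-d/T},\qquad \int f(x,y)\,dy=1 .$$

The $n$ vertices have independent uniform positions $x_i$ and independent weights $w_i$, distributed as a fixed random variable $W>0$. Put

$$\mu=\mathbb EW<\infty,\qquad \nu=\frac{\mathbb EW^2}{\mu}\in(0,\infty],\qquad q_{ij}=\frac{w_iw_j}{\mu n}.$$

Given weights and positions, edges are independent. Their probability $p_{ij}$ may be any symmetric function of $n,w_i,w_j$ and $|x_i-x_j|$ with

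$$\frac{t_{ij}}{1+3t_{ij}}\le p_{ij}\le\min(1,t_{ij}),\qquad t_{ij}=q_{ij}f(x_i,x_j). \tag{1}$$

On the torus, the upper bound is the model of [7], normalized so that a vertex of weight $w$ has limiting mean degree $w$. The choice $t/(1+t)$ on the one-dimensional torus is the $\mathbb S^1$ model. The hyperbolic random graph satisfies (1) on $S^1$ with the chordal distance (Appendix A).

Let $P_n$ be the law of this graph. Let $Q_n$ be the law of the Chung–Lu graph [14], with edge probabilities $\min(1,q_{ij})$.

- Geometry is *detectable* if some test based on the graph alone separates $P_n$ from $Q_n$ with both error probabilities tending to zero.
- Geometry is *undetectable* if $P_n$ is contiguous to $Q_n$, even with the weights observed. That is, $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$ for all events $E_n$ determined by the graph and the weights. Every test with vanishing false-alarm probability then has vanishing power.

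**Theorem 1 (critical temperature).** *Let $T>1$.*

*(i) On $S^1$ and $S^2$, and in particular for the hyperbolic random graph, geometry is detectable for $T\le T_c$ and undetectable for $T>T_c$, where*

$$T_c=\max\Big\{\frac32,\ \frac{1+\sqrt\nu}{2}\Big\}. \tag{2}$$

*(ii) The same holds on every $S^d$ when $\nu\ge\nu_0(d)$. For large $\nu$ it also holds on the one-dimensional torus, with $T_c$ the solution of $\int_0^1\cos(\pi u^{T/(T-1)})\,du=\nu^{-1/2}$.*

*(iii) Every space has constants $c,C>0$ such that geometry is detectable for $T\le\max\{3/2,c\sqrt\nu\}$ and undetectable for $T\ge C(1+\sqrt\nu)$. Thus it is detectable at all temperatures if and only if $\mathbb EW^2=\infty$. On the torus with the maximum norm and $\nu\le3/2$, the threshold is exactly $3/2$.*

Two numbers govern the proof. Let $K$ be the integral operator with kernel $f$, and let $\lambda>0$ be its $L^2$ norm on functions of mean zero. For a probability density $\rho$, let $D(\rho)=\int\rho\log\rho$. Let $\eta$ be the smallest constant with

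$$D(K\rho)\le\eta\,D(\rho)\quad\text{for all }\rho .$$

Densities close to $1$ show that $\eta\ge\lambda^2$.

**Theorem 2.** *If $T\le3/2$ or $\nu\lambda^2\ge1$, then geometry is detectable.*

**Theorem 3.** *On $S^1$ and $S^2$ we have $\eta=\lambda^2=(2T-1)^{-2}$ for all $T\ge3/2$. On every sphere and on the one-dimensional torus, $\eta=\lambda^2$ for all sufficiently large $T$.*

**Theorem 4.** *If $T>3/2$ and $\nu\eta<1$, then geometry is undetectable.*

*Proof of Theorem 1.* Part (i) follows directly from Theorems 2–4.

For (ii), we have $\lambda=1/(2T-1)$ on every sphere. On the one-dimensional torus, $\lambda$ is the stated integral (Appendix B), which decreases in $T$. For large $\nu$, Theorem 2 covers all temperatures that Theorem 3 does not.

For (iii), note that $T(f-1)$ converges in $L^2$ to a nonzero kernel as $T\to\infty$. Since $\lambda$ is positive and continuous in $T$, this gives $\lambda\ge c/T$ for $T\ge3/2$. By Pinsker's inequality,

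$$D(K\rho)\le\|K\rho-1\|_2^2\le\|f-1\|_2^2\|\rho-1\|_1^2\le2\|f-1\|_2^2D(\rho),$$

so $\eta=O(T^{-2})$. For the maximum norm, $\min f=1-1/T$, and convexity of $D$ gives $\eta\le1/T$. ∎

## III. Optimal statistic: low-degree cycles

We first prove Theorem 2. For a kernel $g$ and $k\ge3$, define

$$c_k(g)=\int g(x_1,x_2)g(x_2,x_3)\cdots g(x_k,x_1)\,dx,\qquad c_k=c_k(f).$$

If $T>3/2$, then $f(x,\cdot)\in L^{3/2}$, and Young's inequality shows that $K$ maps $L^{3/2}$ to $L^3$. Hence $c_3$ and $c_4$ are finite. So is $c_k=\operatorname{tr}K^k$ for every $k\ge4$. If $T\le3/2$, triples of diameter of order $r$ contribute at least a constant times $r^{2d-3d/T}$ at each dyadic scale, so $c_3=\infty$.

Let $N_{k,\Delta}$ count the $k$-cycles whose vertices all have degree at most $\Delta\ge2$. Put

$$\nu_\Delta=\mu^{-1}\,\mathbb E\big[W^2\,\mathbb P(\mathrm{Poi}(W)\le\Delta-2\mid W)\big].$$

This number is finite and positive, and it increases to $\nu$. The next lemma adapts the Poisson limit for cycles in [15].

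**Lemma 5.** *Under $Q_n$, the variables $(N_{k,\Delta})_{k\ge3}$ converge to independent Poisson variables with means $\nu_\Delta^k/(2k)$. Under $P_n$ with $T>3/2$, the same holds with means $c_k\nu_\Delta^k/(2k)$. Under $P_n$ with $T\le3/2$, $N_{3,\Delta}\to\infty$ in probability.*

*Proof.* First count only the cycles with all weights at most $B$ and with $f\le B$ on every edge. Such edges have probability $O(1/n)$. A union of distinct cycles that are not all disjoint has more edges than vertices, so these unions contribute $O(1/n)$ to each joint factorial moment.

For disjoint cycles, condition on their weights and positions. Their edges have probability $(1+o(1))t_{ij}$, and further edges among their vertices are absent with high probability. For an outside vertex $v$, dominated convergence gives $n\mathbb Ep_{iv}\to w_i$ and $n\mathbb Ep_{iv}p_{jv}\to0$. The numbers of outside neighbors therefore converge to independent $\mathrm{Poi}(w_i)$ variables. The method of moments now gives independent Poisson limits, whose means increase to the stated ones as $B\to\infty$. This already proves the claim for $T\le3/2$.

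It remains to bound the omitted cycles. With high probability all weights are at most $n$. For such weights, (1) gives $n\mathbb Ep_{iv}\ge cw_i$, so a cycle meets the degree bound with probability at most $Ce^{-c'\max_iw_i}$. The expected number of omitted cycles with weights at most $n$ is thus bounded by the integral of $C\prod_i w_i^2e^{-c'w_i/k}f(x_i,x_{i+1})$ over the omitted set. When $c_k<\infty$, this tends to zero as $B\to\infty$. Taking $f=1$ treats $Q_n$. ∎

*Proof of Theorem 2.* For $T\le3/2$, use $N_{3,\Delta}$. For $T>3/2$, the two limit laws of $(N_{k,\Delta})_{3\le k\le m}$ have Hellinger affinity

$$\exp\Big(-\sum_{k=3}^m\frac{\nu_\Delta^k}{4k}\big(\sqrt{c_k}-1\big)^2\Big).$$

For even $k$ we have $c_k\ge1+\lambda^k$, so $\sqrt{c_k}-1\ge\lambda^k/3$. As $m,\Delta\to\infty$, the limit of the sum is at least $\sum_{k\ge4\text{ even}}(\nu\lambda^2)^k/(36k)$. This is infinite when $\nu\lambda^2\ge1$. Letting $m$ and $\Delta$ grow slowly with $n$ gives the test. ∎

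## IV. Sharp entropy contraction

We now prove the first statement of Theorem 3. The second is proved in Appendix B.

*Classical inputs.* For $s\in(0,1)$, let $K_s$ be the Markov operator on $S^d$ with kernel proportional to $|x-y|^{-2ds/(1+s)}$, and let $K_1=I$. By the Funk–Hecke formula, its eigenvalue on spherical harmonics of degree $k$ is

$$\lambda_k(s)=\prod_{j=0}^{k-1}\frac{s+\gamma_j}{1+s\gamma_j},\qquad\gamma_j=\frac j{j+d}.$$

Our operator is $K=K_\lambda$, with $\lambda=1/\theta$ and $\theta=2T-1$. Lieb's sharp Hardy–Littlewood–Sobolev inequality [16, 17] and its dual read

$$\langle g,K_sg\rangle\le\|g\|_{1+s}^2,\qquad\|g\|_{1+1/s}^2\le\langle g,K_s^{-1}g\rangle. \tag{3}$$

Put $\mathcal L=K^{-1}-I$ and $\mathcal E(g,h)=\langle g,\mathcal Lh\rangle$. For $d\le2$, the order $d(1-1/T)$ of $\mathcal L$ lies in $(0,2)$. The Pavlov–Samko formula [18, Eq. (1.4)] then states that for smooth $g$,

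$$\mathcal Lg(x)=c\ \mathrm{p.v.}\!\int\frac{g(x)-g(y)}{|x-y|^{2d-d/T}}\,dy,\qquad c>0. \tag{4}$$

We need two consequences of (3). The first is known [17, 19], and we include its short proof.

**Lemma 6.** *Let $g$ be smooth.*

*(a) For $0<u\le\theta-1$, we have $\|g\|_{2+u}^2-\|g\|_2^2\le\frac u{\theta-1}\mathcal E(g,g)$.*

*(b) If $\theta\ge2$ and $s=(\theta-1)/\theta^2$, then $\|Kg\|_\theta\le\|g\|_{1+s}$.*

*Proof.* (a) Let $G(t)=1/\lambda_k(1/t)=\prod_{j<k}\frac{t+\gamma_j}{1+t\gamma_j}$, and let $a_j\ge0$ be the logarithmic derivative of the $j$th factor. Then $a_0=1/t$ and $a_0'=-a_0^2$. For $j\ge1$,

$$a_j'=-a_j\Big(\frac1{t+\gamma_j}+\frac{\gamma_j}{1+t\gamma_j}\Big)\ge-2a_0a_j .$$

Hence $G''/G=(\sum a_j)^2+\sum a_j'\ge0$. Since $G(1)=1$, convexity gives $G(1+u)-1\le\frac u{\theta-1}(G(\theta)-1)$. Insert this in the second inequality of (3), with $s=1/(1+u)$.

(b) Let $s'=1/(\theta-1)\le1$, so that $ss'=\lambda^2$ and $s+s'\ge2\lambda$. For $\gamma\in[0,1]$, the ratio

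$$\frac{(s+\gamma)(s'+\gamma)}{(1+s\gamma)(1+s'\gamma)}=\frac{\lambda^2+\gamma^2+\gamma(s+s')}{1+\lambda^2\gamma^2+\gamma(s+s')}$$

is nondecreasing in $s+s'$. Therefore $\lambda_k(\lambda)^2\le\lambda_k(s)\lambda_k(s')$, and (3) gives

$$\|Kg\|_\theta^2\le\langle Kg,K_{s'}^{-1}Kg\rangle\le\langle g,K_sg\rangle\le\|g\|_{1+s}^2.\qquad∎$$

*Proof of Theorem 3 on $S^1$ and $S^2$.* Here $T\ge3/2$ means $\theta\ge2$. Let $\rho$ be a strictly positive polynomial density and $\sigma=K\rho$. Write $J(\rho)=\mathcal E(\rho,\log\rho)$. By (4) and the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, we have $J(\rho)\ge4\mathcal E(\sqrt\rho,\sqrt\rho)$, and likewise for $\sigma$.

Apply Lemma 6(a) to $\sqrt\sigma$ and let $u\to0$. This gives

$$J(\sigma)\ge2(\theta-1)D(\sigma). \tag{5}$$

Apply it to $\sqrt\rho$ with $u=2s$, and then use Lemma 6(b). This gives

$$J(\rho)\ge2\theta^2\big(\|\rho\|_{1+s}-1\big)\ge2\theta^2\log\|\sigma\|_\theta. \tag{6}$$

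Since $\mathcal L\sigma=\rho-\sigma$, we have $\int\rho\log\sigma=D(\sigma)+J(\sigma)$. The Gibbs variational inequality with test function $\theta\log\sigma$ yields

$$D(\rho)\ge\theta D(\sigma)+\theta J(\sigma)-\theta\log\|\sigma\|_\theta .$$

Use (5) on one half of $\theta J(\sigma)$, and (6) on the last term. We obtain

$$\theta^2D(\sigma)-D(\rho)\le\frac1{2\theta}\big(J(\rho)-\theta^2J(\sigma)\big). \tag{7}$$

The right side of (7) is a multiple of the derivative of the left side along the flow $\rho_t=e^{-t\mathcal L}\rho$. By (4) and the maximum principle, $\rho_t$ remains a strictly positive polynomial density. It tends to $1$ uniformly, and the flow commutes with $K$. Let $F(t)=\theta^2D(K\rho_t)-D(\rho_t)$. Then (7), applied to $\rho_t$, says that $F'\ge2\theta F$. So $e^{-2\theta t}F(t)$ is nondecreasing with limit zero, and $F(0)\le0$.

For a general density, convolve with the Markov kernel proportional to $(2+x\cdot y)^m$, which does not increase $D$. Let $m\to\infty$ and use the lower semicontinuity of $D$ in $L^1$. ∎

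## V. Undetectability: the singular edges

The next two sections prove Theorem 4. A direct second-moment computation is obstructed by the singularity of $f$, which is not square integrable for $T\le2$. We therefore color the edges. The *red* edges contain the singularity and form a subcritical graph. The *blue* edges form a block model. This section treats the red graph.

### A. Splitting the kernel

*Poissonization.* The assumption $\nu\eta<1$ forces $\nu<\infty$. Choose $\delta_n\to0$ with $n\mathbb P(W>\delta_n\sqrt n)\to0$, and choose $s>1$ with $s\nu\eta<1$. Give each vertex a uniform tag $u\in[0,1]$. Let the vertices form a Poisson process $\omega$ with intensity

$$\mathsf m=sn\,\mathbf 1\{w\le\delta_n\sqrt n\}\,\mathbb P(W\in dw)\,dx\,du,$$

and keep the connection probabilities unchanged.

In both models, the $n$ vertices with the smallest tags span a weighted graph within total variation distance $o(1)$ of the original one. It therefore suffices to prove contiguity for the Poisson models, with weights and tags observed. From now on $\nu$ denotes $s\,\mathbb EW^2/\mu$. Then

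$$\int w^2d\mathsf m\le\nu\mu n,\qquad\max q_{ij}\to0,\qquad\mathbb E\sum_{i\ne j}q_{ij}^2\le\nu^2. \tag{8}$$

We use the Mecke formula for Poisson processes [20] throughout.

*Two kernels.* Fix a small $\varepsilon>0$. Constants $C$ may depend on $\varepsilon$ but not on $n$. Partition the space into finitely many cells of positive measure and small diameter. Let $g(x,y)$ be the infimum of $f$ over the product of the cells of $x$ and $y$, and let $g(x)=\int g(x,y)dy$. As the mesh shrinks, $g(x)\to1$ uniformly.

For a fine partition, the kernel $g(x,y)-g(x)-g(y)+2\min_z g(z)$ is positive and at most $f$. Its row integral is constant and close to $1$. Rescaling it gives a symmetric kernel $f_0$, constant on products of cells, with

$$0<f_0\le(1-\varepsilon/2)f,\qquad\int f_0(x,y)dy=1-\varepsilon .$$

Set $f_1=f-f_0$, which has row integral $\varepsilon$. Let $\eta_0$ be the entropy contraction constant of the kernel $f_0/(1-\varepsilon)$, and let $\kappa=(1-\varepsilon)\eta_0$.

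We claim that $\kappa\le\eta+4\sqrt\varepsilon$. Let $a$ and $b$ be the images of a density $\rho$ under $f_0/(1-\varepsilon)$ and $f_1/\varepsilon$. Then

$$(1-\varepsilon)D(a)+\varepsilon D(b)-D(K\rho)=\int a\,h(b/a),$$

where $h(1)=h'(1)=0$ and

$$h''(t)=\frac{\varepsilon(1-\varepsilon)}{t(1-\varepsilon+\varepsilon t)}\le\frac{\sqrt\varepsilon}{2t^{3/2}}.$$

Thus $h(t)\le\sqrt\varepsilon(\sqrt t-1)^2$. The claim follows from $\int(\sqrt a-\sqrt b)^2\le2D(a)+2D(b)\le4D(\rho)$. For small $\varepsilon$ we therefore have

$$\nu(\kappa+\varepsilon)<1,\qquad\text{that is,}\qquad\kappa\nu_1<1\ \text{ with }\ \nu_1=\frac\nu{1-\varepsilon\nu}. \tag{9}$$

*Two colors.* Independently for each pair, draw a blue edge with probability $b_{ij}=q_{ij}f_0(x_i,x_j)$ and a red edge with probability $r_{ij}=p_{ij}-b_{ij}$. By (1), $0<r_{ij}\le q_{ij}f_1(x_i,x_j)$ for large $n$. Write $\mathbb P$ for the law of this colored model.

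The union of the two colors has edge probability $p-rb$. The squared Hellinger distance between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(p-rb)$ is at most $2pb^2$ if $p\le1/2$, and at most $2b$ otherwise. In both cases it is at most $Cbp^{3/2}$. Since $f\in L^{3/2}$, the expected sum over pairs is at most $C\,\mathbb E\sum q_{ij}^{5/2}=o(1)$. We may therefore work with $\mathbb P$.

By homogeneity of the space, $\bar r_{ij}=\int r_{ij}dx_j$ does not depend on $x_i$. Let $\mathbb Q$ be the colored model on $\omega$ with red probabilities $\bar r_{ij}$ and blue probabilities $(1-\varepsilon)q_{ij}$. By (1) we have $0\le t_{ij}-p_{ij}\le t_{ij}^{3/2}$, so its union has edge probabilities $q_{ij}+O(q_{ij}^{3/2})$. Given the weights, the likelihood ratio of this union to the Chung–Lu graph has second moment at most $\exp(C\sum q_{ij}^2)$. By (8), the union under $\mathbb Q$ is contiguous to the Chung–Lu graph.

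### B. A Poisson forest

Let $H$ denote a tree whose vertices carry weights and tags, and let $x$ denote its vector of positions. Put

$$w(H)=\sum_{i\in H}w_i,\qquad z(H)=\frac{w(H)^2}{\mu n},\qquad\bar d_i=\int r_{iv}\,\mathsf m(dv).$$

Define a measure $\Lambda$ on trees by summing over $k\ge1$ and over labeled trees on $k$ vertices, with the positions integrated out:

$$\Lambda(dH)=\frac1{k!}\prod_{ij\in H}\bar r_{ij}\prod_{i=1}^ke^{-\bar d_i}\,\mathsf m(dv_i).$$

Define also

$$\beta_H(dx)=\prod_{ij\in H}\frac{r_{ij}}{\bar r_{ij}}\,dx .$$

This is a probability measure under which every $x_i$ is uniform.

Rooting $\Lambda(dH)\beta_H(dx)$ at each of its vertices gives the measure $\int\mathsf m(dv)\,\mathrm{Law}(\mathcal T_v)$. Here $\mathcal T_v$ is the branching process in which the children of $i$ are Poisson with intensity $r_{i\,\cdot}\,\mathsf m$. It is finite because $\varepsilon\nu<1$. Consequently, ordered paths $(v_0,\dots,v_\ell)$ have intensity $\prod_j r_{v_{j-1}v_j}\,d\mathsf m^{\ell+1}$. The same is true in the red graph.

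For a tree with positions, let

$$R=\sum_{i<j,\ ij\notin H}r_{ij},\qquad S=\sum_{i<j}\int r_{iv}r_{jv}\,\mathsf m(dv).$$

Summing over the path from $i$ to $j$ and using $r\le qf_1$ gives

$$\int z\,d\Lambda\le\nu_1,\qquad\iint(R+S)\,d\beta_H\,d\Lambda\le2\Sigma_\varepsilon,\qquad\Sigma_\varepsilon=\sum_{k\ge3}\nu^kc_k(f_1). \tag{10}$$

The same bounds hold for the expected sums over the tree components of the red graph. The expected number of red cycles is at most $\Sigma_\varepsilon$. The red component of an added vertex $v$ has expected weight at most $w_v/(1-\varepsilon\nu)$.

As $\varepsilon\to0$, dominated convergence gives $c_3(f_1),c_4(f_1)\to0$. Moreover $c_k(f_1)\le\varepsilon^{k-4}c_4(f_1)$ for $k\ge4$. Hence $\Sigma_\varepsilon\to0$.

We also need the uniform integrability

$$\lim_{h\to\infty}\sup_n\int z\,\mathbf 1\{w(H)>h\}\,d\Lambda=0. \tag{11}$$

The integral equals $(\mu n)^{-1}\int w_v\,\mathbb E[w(\mathcal T_v);w(\mathcal T_v)>h]\,\mathsf m(dv)$. Since $\bar r\le\varepsilon q$, the tree $\mathcal T_v$ is dominated by a tree that does not depend on $n$ and has mean weight $w_v/(1-\varepsilon\nu)$. So (11) follows from $\mathbb EW^2<\infty$.

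Let $\mathbb Q'$ be the colored model whose red graph is a Poisson process of trees with intensity $\Lambda$, and whose blue edges are then added with probabilities $(1-\varepsilon)q_{ij}$.

**Lemma 7.** *$\mathbb Q'$ is contiguous to $\mathbb Q$.*

*Proof.* A tree has one more vertex than edges, so $\Lambda$ has total mass $|\mathsf m|-\frac12\iint\bar r\,d\mathsf m^2$. At a red forest with vertex set $\omega$, the ratio of the densities is therefore

$$\frac{d\mathbb Q}{d\mathbb Q'}=\exp\Big(-\frac12\iint\bar r\,d\mathsf m^2+\sum_i\bar d_i\Big)\prod_{ij\text{ not red}}(1-\bar r_{ij}).$$

For large $n$, its logarithm is at least $-\frac12\iint\bar r\,d(\omega-\mathsf m)^{\otimes2}-\sum_{i,j} q_{ij}^2$.

The last sum is at most $(\sum_Hz(H))^2$, which is tight by (10). Under $\mathbb Q'$, the double integral is a compensated double Poisson integral over pairs of trees, plus its diagonal. Its kernel is at most $\sqrt{z(H)z(H')}$. Hence the off-diagonal part has second moment at most $2\nu_1^2$, and the diagonal has mean at most $\nu_1$. The ratio is thus bounded away from zero in $\mathbb Q'$-probability. ∎

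### C. Exploring from heavy to light

Let $\Pi$ be the set of red tree components $(H,x)$ under $\mathbb P$. Their positions are dependent, because there are no red edges between different components. In particular, a heavy component leaves a visible hole in the positions of the other vertices. Revealing the heavy components first keeps this hole hidden.

Write $H'\prec H$ if $w(H')>w(H)$, with ties broken by the smallest tag. Let $\Pi_{\prec H}$ be the part of $\Pi$ that precedes $H$. For a given $(H,x)$, put

$$r_x(v)=1-\prod_{i\in H}(1-r_{iv}),\qquad L_x=e^{\int r_xd\mathsf m}\prod_{v\in\omega}(1-r_x(v)),$$

$$a(x)=\exp\Big(\sum_{i\in H}\bar d_i-\int r_xd\mathsf m\Big)\prod_{i<j,\ ij\notin H}(1-r_{ij}).$$

The Bonferroni inequalities give $1-R\le a\le e^S$. The variable $L_x$ is the density, with respect to the law of $\omega$, of the process in which each $v$ is deleted with probability $r_x(v)$.

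By the Mecke formula, $\Pi$ revealed in the order $\prec$ has predictable intensity

$$\psi(H,x)=a(x)\,\mathbb E[L_x\mid\Pi_{\prec H}]$$

with respect to $\Lambda(dH)\beta_H(dx)$. The tags ensure that this ordering has no atoms. The likelihood formula for marked point processes [21] then says that $\Pi$ has density

$$\prod_{(H,x)\in\Pi}\psi(H,x)\ \exp\Big(-\iint(\psi-1)\,d\beta_H\,d\Lambda\Big)$$

with respect to the Poisson process with intensity $\Lambda(dH)\beta_H(dx)$. With $\psi(H)=\int\psi(H,x)\beta_H(dx)$, we rewrite this as

$$\mathrm{Law}(\Pi)=Z\cdot\mathbb P',\qquad Z=\prod_{H\in\Pi}\psi(H)\ e^{-\int(\psi(H)-1)d\Lambda}. \tag{12}$$

Under $\mathbb P'$, the trees first form a Poisson process with intensity $\Lambda$. Their positions are then drawn in the order $\prec$ from $\psi(H,x)\beta_H(dx)/\psi(H)$, or from $\beta_H$ if $\psi(H)=0$.

We measure the bias of single positions by

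$$y(H)=\sum_{i\in H}\frac{w_i}{w(H)}\,y_i,\qquad y_i=\sum_{\text{cells }e}\Big|\int\mathbf 1\{x_i\in e\}\,(\psi(H,x)-1)\,\beta_H(dx)\Big| .$$

Then $|\psi(H)-1|\le y(H)$. Under $\mathbb P'$, the conditional law of the cell of $x_i$ is within $\ell^1$ distance $2\min(1,y_i)$ of the law of the cell of a uniform point. Put $\hat y=\min(1,y)$.

**Lemma 8.** *For every $A\ge1$ we have $y\le y'+y''$ with nonnegative $y',y''$ satisfying*

$$\int\mathbb E\,(y')^2\,d\Lambda\le C_A,\qquad\int\mathbb E\,y''\,d\Lambda\le CA^{-1/2}.$$

*Proof.* Let $\bar f=\sum_{i\in H}w_if(x_i,\cdot)/w(H)$. Then $\|\bar f\|_{3/2}\le C$, and

$$r_x(v)\le\frac{w(H)w_v}{\mu n}\,\bar f(x_v). \tag{13}$$

Call $v$ *deep* if $\bar f(x_v)>Az^{-2}$, where $z=z(H)$. Let $r'_x$ be $r_x$ set to zero at deep points, and define $L_x'$ from $r'_x$ as before. Put

$$a'=a\mathbf 1\{S\le A\},\qquad\psi'(H,x)=a'(x)\,\mathbb E[L'_x\mid\Pi_{\prec H}].$$

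Define $y'$ like $y$, with $\psi'$ in place of $\psi$, and let $y''=\int|\psi-\psi'|\,d\beta_H$.

*The deep part.* Couple the two deletion procedures on the red graph of $\omega$, so that they differ only at deep points. Deletion breaks components into lighter pieces. The two procedures therefore give the same $\Pi_{\prec H}$, unless some deleted deep point lies in a component of weight at least $w(H)$. By the Mecke formula, Markov's inequality and (13), this has probability at most

$$\int_{\rm deep}r_x(v)\,\frac{Cw_v}{w(H)}\,\mathsf m(dv)\le C\int\bar f\,\mathbf 1\{\bar f>Az^{-2}\}\le CA^{-1/2}z .$$

Hence $\mathbb E|\psi-\psi'|\le a(x)\,(S/A+CA^{-1/2}z)$. The measure $a\,d\beta_H\,d\Lambda$ is the mean measure of $\Pi$. So (10), for the red graph, gives the bound on $y''$.

*The remaining part.* By (13),

$$\int(r_x')^2d\mathsf m\le\nu z\int\bar f^{\,2}\,\mathbf 1\{\bar f\le Az^{-2}\}\le C\sqrt A .$$

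For two position vectors $x$ and $\tilde x$, the Cauchy–Schwarz inequality therefore gives

$$0\le\operatorname{Cov}(L'_x,L'_{\tilde x})=e^{\int r'_xr'_{\tilde x}d\mathsf m}-1\le C_A\int r_xr_{\tilde x}\,d\mathsf m .$$

Each $x_i$ is uniform under $\beta_H$, so $\int r_x(v)\beta_H(dx)\le w(H)w_v/(\mu n)$. The covariance thus has average at most $C_A\nu z$ under $\beta_H\otimes\beta_H$. We also have $a'\le e^A$ and $|a'-1|\le e^A\min(1,R+S)$. For each vertex $i$ and cell $e$, splitting into squared mean and variance yields

$$\mathbb E\Big(\int\mathbf 1\{x_i\in e\}\,(a'L'_x-1)\,d\beta_H\Big)^2\le C_A\Big(z+\int(R+S)\,d\beta_H\Big).$$

There are finitely many cells, so Jensen's inequality bounds $\mathbb E(y')^2$ by a constant multiple of the right side. Now apply (10). ∎

The next step is a predictable criterion for contiguity, in the spirit of [22, Ch. V].

**Lemma 9.** *Under $\mathbb P$, both $Z$ and $\sum_{H\in\Pi}\hat y(H)^2$ are tight.*

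*Proof.* For $M\ge1$ we have

$$\min(y^2,My)\le4(y')^2+2My'',\qquad y\mathbf 1\{y>M\}\le4(y')^2/M+2y''.$$

Since $\psi(H)\le1+y$, Lemma 8 gives

$$\mathbb E\sum_{H\in\Pi}\hat y^2=\int\mathbb E\,\hat y^2\psi\,d\Lambda\le2\int\mathbb E\min(y^2,y)\,d\Lambda\le C.$$

The probability that some $H\in\Pi$ has $\psi(H)>M+1$ is at most

$$2\int\mathbb E\,y\mathbf 1\{y>M\}\,d\Lambda\le8C_A/M+CA^{-1/2}.$$

This is small if first $A$ and then $M$ is large. Outside this event, with $\chi=\min(\psi(H)-1,M)$,

$$\log Z\le\Big(\sum_{H\in\Pi}\chi-\int\chi\psi\,d\Lambda\Big)+\int\chi\,(\psi-1)\,d\Lambda .$$

The bracket is the terminal value of a martingale and has variance $\int\mathbb E\chi^2\psi\,d\Lambda$. Both $\chi^2\psi$ and $\chi(\psi-1)$ lie between $0$ and $(1+M)\min(y^2,My)$. Lemma 8 therefore shows that both terms are tight. ∎

## VI. Undetectability: the bounded edges

We now add the blue edges. We truncate the second moment according to the overlap of two posterior samples, as was done for finitely many vertex types in [23, 24].

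Diagonalize

$$\frac{f_0(x,y)}{1-\varepsilon}-1=\sum_k\alpha_k\Phi_k(x)\Phi_k(y).$$

The finitely many functions $\Phi_k$ are orthonormal, have mean zero and are constant on cells. Densities close to $1$ show that $\alpha_k^2\le\eta_0$. For two assignments $x,\tilde x$ of positions to all vertices, define the overlap

$$V=\frac1{\sqrt{\mu n}}\sum_iw_i\,\Phi(x_i)\otimes\Phi(\tilde x_i).$$

**Lemma 10.** *Let $x,\tilde x$ be independent samples from the posterior under $\mathbb P$, given the colored graph $G$ with its weights and tags. Then $\mathbb E|V|^2=o(n)$.*

*Proof.* Add a vertex $o$ with fixed weight and uniform position, and explore its neighborhood to depth $\ell$. The blue and red offspring intensities of a vertex $i$ converge in $L^1$ to $sw_iwf_0/\mu$ and $sw_iwf_1/\mu$. Double edges, and further edges among discovered vertices, have vanishing probability. So the neighborhood, with its positions, converges in total variation to a branching process.

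Given the exploration, the undiscovered vertices form a Poisson process with intensity $\prod_i(1-r_{iv})(1-b_{iv})\,\mathsf m(dv)$. The product runs over the vertices at depth less than $\ell$. The squared Hellinger distance of this intensity from $\mathsf m$ is at most $\int(\sum_ip_{iv})^2\mathsf m(dv)$, which tends to zero by dominated convergence. Hence the undiscovered vertices are asymptotically independent of the neighborhood, in total variation.

Now reveal $G$ and all positions at distance at least $\ell$ from $o$. The unexplored edges depend only on revealed positions. The expected total variation distance between the posterior of $x_o$ and the uniform law therefore converges to the same quantity on the tree.

On the tree we use the entropy contraction method of [25, 26]. Given the shape, colors and weights, the positions form a Markov chain with kernels $f_0/(1-\varepsilon)$ and $f_1/\varepsilon$. Mutual information is subadditive over conditionally independent subtrees. It contracts by $\eta_0$ along a blue edge and does not increase along a red edge. Across the last edge it is bounded, since both kernels are in $L^{3/2}$. Summing over paths, the expected information about $x_o$ at depth $\ell$ is at most

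$$Cw_o\,[\nu(\kappa+\varepsilon)]^{\ell-1}.$$

This tends to zero as $\ell\to\infty$ by (9).

A second added vertex $o'$ changes the law of $\omega$ by $o(1)$, and it lies outside the neighborhood with high probability. Pinsker's inequality thus gives $\mathbb E[\Phi(x_o)\cdot\Phi(x_{o'})\mid G]\to0$ in probability. Finally,

$$\frac{\mathbb E|V|^2}n=\frac1{\mu n^2}\,\mathbb E\sum_{i,j}w_iw_j\,\mathbb E[\Phi(x_i)\cdot\Phi(x_j)\mid G]^2,$$

which tends to zero by the Mecke formula and dominated convergence. ∎

*The good event.* By (9) we can fix $\nu_1<\nu_2<\nu_3<\nu_4<1/\kappa$. Fix $\delta>0$ with

$$(1+\delta)\nu_2+\delta\sup|\Phi|^4<\nu_3 .$$

Let $\mathcal G$ be the event that the red graph is a forest and

$$Z\le B,\qquad\sum_H\hat y(H)^2\le B,\qquad\sum_Hz(H)\le\nu_2,\qquad\sum_{w(H)>h}z(H)\le\delta .$$

First choose $B$ by Lemma 9. Under $\mathbb P'$, the last two conditions fail with arbitrarily small probability when $h$ and then $n$ are large. This follows from (10), (11) and the fact that $\sum_{w(H)\le h}z(H)$ has variance $O(h^2/n)$. By (12), passing to $\mathbb P$ on $\{Z\le B\}$ costs at most a factor $B$. So $B$ and $h$ can be chosen such that

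$$\limsup_n\mathbb P(\mathcal G^c)\le\Sigma_\varepsilon+\varepsilon. \tag{14}$$

Let $\ell_x$ be the likelihood ratio of the blue edges given the positions $x$, relative to their law under $\mathbb Q'$.

**Lemma 11.** *Fix a red forest, and draw $x,\tilde x$ independently from $\mathbb P'$ given this forest. There are constants $c,C>0$, not depending on the forest, such that for large $n$,*

$$\mathbb E\big[\mathbf 1\{x,\tilde x\in\mathcal G,\ |V|\le c\sqrt n\}\ \mathbb E_{\mathbb Q'}[\ell_x\ell_{\tilde x}]\big]\le C,$$

*where the inner expectation is over the blue edges.*

*Proof.* Write $g_{ij}=f_0(x_i,x_j)/(1-\varepsilon)-1$, and define $\tilde g_{ij}$ likewise. With $\bar b_{ij}=(1-\varepsilon)q_{ij}$,

$$\mathbb E_{\mathbb Q'}[\ell_x\ell_{\tilde x}]=\prod_{i<j}\Big(1+\frac{\bar b_{ij}}{1-\bar b_{ij}}\,g_{ij}\tilde g_{ij}\Big)\le Ce^{\kappa|V|^2/2}. \tag{15}$$

Here we used $\sum_{i,j}q_{ij}g_{ij}\tilde g_{ij}=\sum_{k,l}\alpha_k\alpha_lV_{kl}^2\le\eta_0|V|^2$. The error terms $\sum q_{ii}$ and $\sum q_{ij}^2$ are bounded on $\mathcal G$.

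Split $V=\sum_HV_H$ over the trees, and reveal $(x,\tilde x)$ in the order $\prec$. The conditional mean of $V_H$ has norm at most $C\sqrt{z(H)}\,\hat y(H)$. On $\mathcal G$, these means have total norm at most $C\sqrt{\nu_2B}$. Let $V^\circ$ be $V$ minus their sum. It is the terminal value of a martingale.

Let $\hat y$ and $\hat y^*$ denote the biases in the two samples. By Cauchy–Schwarz and orthonormality, the conditional variance of $\xi\cdot V_H$ is at most $|\xi|^2z(H)(1+C\hat y+C\hat y^*)$.

Take $|\xi|\le c_1\sqrt n$ with $c_1$ small. If $w(H)\le h$, then $|\xi\cdot V_H|\le Cc_1h$ is small. The conditional log-Laplace transform of the centered increment is then at most $|\xi|^2\sigma_H/2$, where

$$\sigma_H=(1+\delta)\,z(H)\,(1+C\hat y+C\hat y^*).$$

If $w(H)>h$, Hoeffding's lemma gives the same bound with $\sigma_H=z(H)\sup|\Phi|^4$. The $\sigma_H$ are predictable, so

$$\mathbb E\exp\Big(\xi\cdot V^\circ-\frac{|\xi|^2}2\sum_H\sigma_H\Big)\le1 .$$

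When both samples lie in $\mathcal G$, we have $\sum_{w(H)\le h}z\,(\hat y+\hat y^*)\le2h\sqrt{\nu_2B/(\mu n)}$. Hence $\sum\sigma_H\le\nu_3$ for large $n$. Chernoff's bound over a fixed fine net of directions now gives

$$\mathbb P'\big(x,\tilde x\in\mathcal G,\ |V^\circ|\ge t\big)\le Ce^{-t^2/(2\nu_4)}\qquad\text{for }0\le t\le c_2\sqrt n .$$

Take $c=c_2/2$. Since $\kappa\nu_4<1$ and $|V-V^\circ|\le C$, integrating (15) against this tail proves the lemma. ∎

*Proof of Theorem 4.* By (12), the restriction of $\mathbb P$ to $\mathcal G$ has the form

$$\zeta\,\ell_x\ \mathbb P'(dx\mid\text{forest})\ d\mathbb Q',\qquad0\le\zeta\le B\mathbf 1_{\mathcal G}.$$

Let $M=\int\zeta\ell_x\,\mathbb P'(dx\mid\text{forest})$. Let $U$ be the conditional probability, given $G$, that two posterior samples both lie in $\mathcal G$ and have $|V|\le c\sqrt n$. The posterior restricted to $\mathcal G$ has density at most $\zeta\ell_x/M$. Lemma 11 therefore gives $\mathbb E_{\mathbb Q'}[M^2U]\le C$.

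Lemma 10 and Markov's inequality give $\mathbb P(U<1/2)\le4\mathbb P(\mathcal G^c)+o(1)$. By Cauchy–Schwarz, every event $E_n$ determined by $G$ satisfies

$$\mathbb P(E_n)\le5\,\mathbb P(\mathcal G^c)+o(1)+\sqrt{2C\,\mathbb Q'(E_n)} .$$

Suppose that $E_n$ depends only on the uncolored graph, with its weights and tags, and has vanishing Chung–Lu probability. Then $\mathbb Q(E_n)\to0$ by Section V A, and $\mathbb Q'(E_n)\to0$ by Lemma 7. By (14), its probability in the geometric model has limit superior at most $5(\Sigma_\varepsilon+\varepsilon)$. Let $\varepsilon\to0$. ∎

## VII. Conclusion

In the hyperbolic model, weak geometry can be detected through two mechanisms. For $T\le3/2$, the number of triangles at short distances diverges. For $T\le(1+\sqrt\nu)/2$, a small excess of cycles accumulates over all lengths. Above both temperatures no consistent test exists, whether it uses spectra, induced subgraphs or embeddings. The clustering crossover at $T=3/2$ from [6] is therefore the true threshold exactly when $\nu\le4$. For homogeneous weights and mean degree $25$, for example, geometry remains detectable up to $T=3$.

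The results also limit the estimation of the temperature, a direction proposed in [7]. No estimator is consistent on any interval of undetectable temperatures. Otherwise each $T$ in the interval would have a shrinking window that contains the estimate with high probability. By contiguity, that event would have $Q_n$-probability bounded away from zero. Windows for distinct $T$ are eventually disjoint, so this cannot hold for uncountably many $T$.

Some cases remain open. We have not determined the exact threshold for general $\nu$ on tori, or on spheres with $d\ge3$. By Theorems 2 and 4, it follows whenever $\eta=\lambda^2$ can be verified for the kernel. We have also not addressed the recovery of positions when $\nu\lambda^2>1$.

## Appendix A: The hyperbolic random graph

In the sparse model of [2] with $T>1$, vertices have uniform angles. Their radii have density proportional to $\sinh(\alpha r)$ on $[0,R]$, where $R=2T\log(n/c)$ and $2\alpha T>1$. Two vertices at hyperbolic distance $d_H$ connect with probability $p=(1+e^{(d_H-R)/(2T)})^{-1}$.

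Let $\vartheta\in[0,\pi]$ be their angular separation. Put $s=\sin(\vartheta/2)$, which is half the chordal distance, and $X=e^{r+r'}$. The hyperbolic law of cosines reads

$$2\cosh d_H=Xs^2+s^2/X+2(1-s^2)\cosh(r-r').$$

It implies $Xs^2\le e^{d_H}\le Xs^2+2e^R$. The lower bound is trivial if $Xs^2\le1$. Otherwise it follows from $1/(Xs^2)\le s^2/X+2(1-s^2)$.

With $t=e^{(R-r-r')/(2T)}s^{-1/T}$, we obtain $1/t\le e^{(d_H-R)/(2T)}\le1/t+2$. Hence $t/(1+3t)\le p\le t/(1+t)$. Moreover $t=q_{ij}f(x_i,x_j)$ when the weight is a suitable constant multiple of $e^{(R-r)/(2T)}$.

The law of $R-r$ is within total variation distance $O(e^{-\alpha R})=o(1/n)$ of an exponential law with rate $\alpha$. Up to an error $o(1)$, the hyperbolic random graph is therefore model (1) on $S^1$, with Pareto weights of exponent $\tau=2\alpha T+1$.

## Appendix B: Entropy contraction at high temperature

We prove the second statement of Theorem 3. Identify the one-dimensional torus with $S^1$. Let $\rho_k$ be the component of $\rho$ of degree $k$, and let $\lambda_k$ be the corresponding eigenvalue of $K$. As in Section IV, we may take $\rho$ to be a positive polynomial. Norms without a subscript are $L^2$ norms.

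*Two lower bounds on the entropy.* Differentiating (3) at $s=0$ gives the logarithmic Hardy–Littlewood–Sobolev inequality [17],

$$D(\rho)\ge\frac12\sum_{k\ge1}\Gamma_k\|\rho_k\|^2,\qquad\Gamma_k=\prod_{j=1}^{k-1}\gamma_j. \tag{B1}$$

A normalized coordinate function on the sphere is symmetric. Its even moments are at most the Gaussian ones, with strict inequality for the fourth. Since $\|\rho_1\|\le\sqrt{d+1}$, this gives

$$D(\rho)\ge\|\rho_1\|^2-\log\int e^{\rho_1}\ge\frac12\|\rho_1\|^2+c\|\rho_1\|^4. \tag{B2}$$

*Eigenvalues.* For large $T$,

$$\lambda_k^2\le\tfrac34\lambda^2\,\Gamma_k\qquad\text{for all }k\ge2. \tag{B3}$$

On the sphere, $(\lambda+\gamma_j)/(1+\lambda\gamma_j)\le\sqrt{\gamma_j}$ for all $j\ge1$ once $\lambda\le\sqrt{\gamma_1}/3$. For $j=1$, the square of this factor tends to $\gamma_1^2\le\gamma_1/2$. This proves (B3).

On the one-dimensional torus, integration by parts gives

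$$\lambda_k=\Big(1-\frac1T\Big)\int_0^1u^{-1/T}\cos(\pi ku)\,du=\frac{T-1}{T^2}\,(\pi k)^{1/T-1}\int_0^{\pi k}\frac{\sin t}{t^{1+1/T}}\,dt .$$

The last integral is an alternating sum with decreasing terms, so $0<\lambda_k\le k^{1/T-1}\lambda_1$. Thus $\lambda=\lambda_1$, which is the integral in Theorem 1(ii) after a substitution. Since $\Gamma_k=1/k$, (B3) holds for $T\ge4$.

*Comparison.* Write $K\rho=1+g+h$ with $g=\lambda\rho_1$. As $T\to\infty$, we have $\|g\|_\infty\le C\|g\|\le C'\lambda\to0$ and $K\rho\ge\min f\to1$. Expand $u\log u-u+1$ to second order around $1+g$, and use that $h$ is orthogonal to $g$ and that $\int g^3=0$. For large $T$,

$$D(K\rho)\le D(1+g)+\int h\,\big(\log(1+g)-g\big)+0.55\|h\|^2\le\frac12\|g\|^2+C\|g\|^4+0.6\|h\|^2 .$$

On the other hand, combine (B1) and (B2) with weights $0.9$ and $0.1$, and use (B3). This gives

$$\lambda^2D(\rho)\ge\frac12\|g\|^2+0.1\,c\,\lambda^{-2}\|g\|^4+0.6\|h\|^2 .$$

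The constants $c$ and $C$ do not depend on $T$. For large $T$ we have $0.1\,c\,\lambda^{-2}\ge C$, and hence $D(K\rho)\le\lambda^2D(\rho)$. ∎
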